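# The noise driven amplifier at arbitrary depth: exact threshold and critical amplitude

Claude

*Autonomous unpublished manuscript*

**Finite populations of excitatory and inhibitory units oscillate under their own demographic noise [1, 2], and a directed chain of such populations can magnify the oscillations exponentially [3]. The linear theory of this effect cannot say what an arbitrarily long chain finally delivers. Here we address that question for the exact birth and death process of [3], with nodes of equal large volume $V$, in the domain where the response of a node peaks at a nonzero frequency. An explicit storage function shows that the nonlinear energy gain of a node equals its linear gain. This locates the threshold of amplification and bounds the fluctuations uniformly in depth. Below threshold, their amplitude is of order $V^{-1/2}$ on every node. At threshold, it grows over about $V^{2/3}$ nodes and then stays of order $V^{-1/3}$. The signal then keeps time for about $V^{1/3}$ cycles, and a long chain produces entropy at a rate of order $V^{1/3}$ per node. Above threshold, the mean square amplitude averaged over a long chain is proportional to the excess gain, up to a logarithmic factor in the lower bound.**

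The amplifier of Fanelli, Ginelli, Livi, Zagli and Zankoc [3] was analysed under the linear noise approximation (LNA), and its saturation was observed in simulations. The same tools were later applied to loops [4], to chains of limit cycle oscillators [5] and to chains with long range links [6]. The mechanism is a convective instability, which is known to sustain macroscopic structures out of weak noise [7, 8]. At fixed length the LNA becomes exact as $V\to\infty$. In a very long chain, however, large fluctuations are always present somewhere, and the Jacobian does not tell whether they fade or spread downstream. We therefore seek estimates that are uniform in both the volume and the length. To our knowledge, none is available for this model.

Node $i=1,\dots,\Omega$ hosts $Vx_i$ excitatory and $Vy_i$ inhibitory units. In the macroscopic time of [3], here called $t$, each unit dies at rate one. Births occur at rates $Vf(s_{x_i})$ and $Vf(s_{y_i})$, where $f(s)=1/(1+e^{-s})$ and

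$$
\begin{aligned}
s_{x_i}&=-r\left(y_i-\tfrac12\right)+D(x_{i-1}-x_i)-D(y_{i-1}-y_i),\\
s_{y_i}&=\phantom{-}r\left(x_i-\tfrac12\right)+D(x_{i-1}-x_i)-D(y_{i-1}-y_i).
\end{aligned}\tag{1}
$$

The terms in $D$ are absent on the first node. Brackets denote averages in the stationary state of this jump process. We measure the amplitude by

$$
\sigma_n^2=\left\langle (x_n-\tfrac12)^2+(y_n-\tfrac12)^2\right\rangle,\qquad \bar\sigma_\Omega^2=\frac1\Omega\sum_{n\le\Omega}\sigma_n^2 ,
$$

and write $\ell_n$ for the LNA prediction of $\sigma_n^2$. Since the coupling is directed, $\sigma_n$ does not depend on $\Omega\ge n$.

We begin with the linear response. Set $a=r/4$, $\theta=2D/r$ and

$$
\omega_1=a\sqrt{1-\theta},\qquad \omega_*=\sqrt{\omega_1^2-1},\qquad g=\frac{a^2\theta}{2\omega_1}=\frac D4\sqrt{\frac{r}{r-2D}} .\tag{2}
$$

We call *tuned domain* the set $r>0$, $0<D<r/2-8/r$, where $\omega_1>1$. A small signal passes from one node to the next through the transfer function

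$$
H(s)=-\frac{a^2\theta}{(s+1)^2+\omega_1^2},\qquad |H(i\omega)|^2=\frac{g^2}{1+\zeta^2},\qquad \zeta=\frac{\omega^2-\omega_*^2}{2\omega_1}.\tag{3}
$$

In the tuned domain the peak gain is thus $g$, attained at $\omega_*$. For $r>4\sqrt3$ it crosses one at

$$
D_*=\frac4r\left(\sqrt{r^2+16}-4\right).\tag{4}
$$

This step is elementary. It is the usual criterion of linear string stability [9], and it also follows from the dispersion relation of [4] applied to a long ring. For $r=50$ it gives $D_*\simeq3.69$, while the nearest neighbour closure of [3] gives about $5.0$.

The central observation is that $g$ also governs signals of any size. Introduce

$$
u_i=\tfrac r2(x_i-y_i),\qquad \beta_i=\tfrac r2(x_i+y_i-1),\qquad \alpha_i=(1-\theta)u_i+\theta u_{i-1},
$$

with $\alpha_1=u_1$. Write $\mathbf v_i=(u_i,\beta_i)$, $\mathbf p_i=(\alpha_i,\beta_i)$ and $[\mathbf p]=\min(1,|\mathbf p|)$. Define

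$$
A(\mathbf p)=\frac{2\sinh\alpha}{\cosh\alpha+\cosh\beta},\qquad B(\mathbf p)=\frac{2\sinh\beta}{\cosh\alpha+\cosh\beta},
$$

and put $A_i=A(\mathbf p_i)$, $B_i=B(\mathbf p_i)$. For $i\ge2$ the deterministic rate equations give

$$
\dot\alpha_i=-\alpha_i-a(1-\theta)B_i-a\theta B_{i-1},\qquad \dot\beta_i=-\beta_i+aA_i .\tag{5}
$$

Each node has one input, $B_{i-1}$, and one output, $B_i=2f(s_{y_i})-2f(s_{x_i})$, which is the imbalance of its birth rates.

**Theorem 1 (nonlinear gain).** *Let $0<D<r/2$ and*

$$
L(\alpha,\beta)=2\ln\left(\frac{\cosh\alpha-1}{2(1-\theta)}+\frac{\cosh\beta+1}{2}\right)\ge0 .
$$

*There is an absolute constant $c_0>0$ such that, for any input $B_{i-1}(t)$, the solutions of (5) satisfy*

$$
\frac{d}{dt}L(\mathbf p_i)\le g^2B_{i-1}^2-B_i^2-c_0(1-\theta)[\mathbf p_i]^4 .\tag{6}
$$

Thus $L$ is a storage function in the sense of Willems [10]. A node started from rest obeys $\int B_i^2\,dt\le g^2\int B_{i-1}^2\,dt$. In the tuned domain the constant is optimal, as small sinusoids of frequency $\omega_*$ show. General results relate linear and nonlinear gains near an equilibrium [11], whereas (6) is global.

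We now turn to the stochastic dynamics. From here on, $(r,D)$ ranges over a fixed compact subset of the tuned domain, and may depend on $V$. The positive constants $c,C,V_0$ depend only on that subset, and on the fixed number $K$ where it appears. We assume $V\ge V_0$, and $X\asymp Y$ means $cY\le X\le CY$. Set

$$
\epsilon=g^2-1,\qquad \eta=\max(\epsilon,0)+V^{-2/3},\qquad N=V\eta^{3/2}\ge1 .
$$

**Theorem 2 (amplitude).**

*(a) For every $n$, one has $\sigma_n^2\le C\min(\ell_n,\eta)$. If $\ell_n\le\eta$, then*

$$
\left|\sigma_n^2/\ell_n-1\right|\le C\sqrt{\ell_n/\eta}.
$$

*(b) If $\epsilon\le KV^{-2/3}$, then for every $n$*

$$
\sigma_n^2\asymp\frac1V\min\left(n,\ |\epsilon|^{-1},\ V^{2/3}\right)^{1/2}.
$$

*(c) If $\epsilon\ge0$ and $\Omega\ge C\eta^{-1}\ln(2N)$, then*

$$
\frac{c\,\eta}{\ln^3(2N)}\le\bar\sigma_\Omega^2\le C\eta .
$$

Part (a) delimits the LNA: it is accurate when $\ell_n\ll\eta$ and fails when $\ell_n\gg\eta$. For fixed $g<1$ it holds uniformly along the infinite chain. For $g$ slightly above one, the amplitude never exceeds $C\sqrt\eta$, however long the chain. Near threshold, growth therefore stops far short of the extinction boundary, which was used in [3] to estimate saturation at large gain.

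The exponents have a simple heuristic reading. At threshold, $m$ nodes accumulate a variance $\sqrt m/V$. Each node also loses a fraction of its gain proportional to that variance. The total loss is of order one when $m\sim V^{2/3}$. This power counting is familiar from one dimensional Ginzburg–Landau fields [12], and it underlies scaling limits for Kac spin systems [13] and modulation equations [14]. Here the node index plays the role of time, and the bounds hold for all its values.

In the linear theory the spectral line narrows indefinitely along the chain, which suggests an ideal pacemaker [3]. At threshold we can determine how long the signal actually keeps time.

**Theorem 3 (coherence).** *Let $|\epsilon|\le KV^{-2/3}$ and $n\ge V^{2/3}$. For every multiple $T\ge C$ of the period $2\pi/\omega_*$,*

$$
\big\langle|\mathbf v_n(t+T)-\mathbf v_n(t)|\big\rangle\asymp V^{-1/3}\min\left(1,\ T/V^{1/3}\right)^{1/2}.
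$$

The signal repeats itself with a small relative error for $T\ll V^{1/3}$. From $T\sim V^{1/3}$ on, the error is comparable to the amplitude. Adding further nodes does not change this order.

Finally, we consider the thermodynamic cost. Let $P$ be the stationary law and $\mathcal T$ the transition rates. The stationary entropy production, written as the entropy flux [15], is

$$
\Pi_\Omega=\sum_{\mathbf n,\mathbf n'}P(\mathbf n)\,\mathcal T(\mathbf n'|\mathbf n)\ln\frac{\mathcal T(\mathbf n'|\mathbf n)}{\mathcal T(\mathbf n|\mathbf n')} .
$$

**Theorem 4 (dissipation).** *Suppose that the compact parameter set also satisfies $D<r/4+4/r$. Then, for every $\Omega$,*

$$
cV\bar\sigma_\Omega^2-C\le\Pi_\Omega/\Omega\le CV\bar\sigma_\Omega^2+C .
$$

The extra condition says that $|H(0)|<1$, so that static signals are damped. It holds wherever $g\le1$, and at the working point $(r,D)=(50,10)$ of [3]. For fixed $r>4\sqrt3$, large $V$ and all sufficiently long chains, we obtain three regimes:

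| Coupling | $\bar\sigma_\Omega^2$ | $\Pi_\Omega/\Omega$ |
|---|---|---|
| $0<D<D_*$ | $\asymp V^{-1}$ | $O(1)$ |
| $D=D_*$ | $\asymp V^{-2/3}$ | $\asymp V^{1/3}$ |
| $D_*<D<r/4+4/r$ | between $c/\ln^3V$ and $C$ | between $cV/\ln^3V$ and $CV$ |

To summarize, the long amplifier undergoes a sharp transition at $D_*$, although every eigenvalue of its Jacobian has real part $-1$ on both sides. Up to and including the critical window, the amplitude is determined within constant factors on every node. Above the window our lower bound concerns the average over nodes and loses a logarithmic factor. We do not know whether this factor can be removed. Unequal volumes are not treated.

## Appendix A. On the storage function.

One has $s_{x_i}=\alpha_i-\beta_i$, $s_{y_i}=\alpha_i+\beta_i$, $2f(s)-1=\tanh(s/2)$ and

$$
A\pm B=2\tanh\frac{\alpha\pm\beta}2 .\tag{A1}
$$

The rate equations $\dot x_i=f(s_{x_i})-x_i$ and $\dot y_i=f(s_{y_i})-y_i$ therefore become

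$$
\dot u_i=-u_i-aB_i,\qquad \dot\beta_i=-\beta_i+aA_i ,\tag{A2}
$$

and (5) follows. Note that $|A|\le2\tanh(|\alpha|/2)\le\min(2,|\alpha|)$, and likewise $|B|\le\min(2,|\beta|)$.

To prove Theorem 1, drop the index $i$ and call the input $b$. Put

$$
\mu=\frac1{1-\theta},\qquad \phi=\cosh\alpha-1,\qquad\psi=\cosh\beta-1,\qquad W=\mu\phi+\psi,\qquad\lambda=\frac2{2+W}.
$$

Then $L=2\ln(1+W/2)$ and $\dot L=\lambda\dot W$. Since $A\sinh\beta=B\sinh\alpha$ and $a\theta\mu=2g\sqrt\mu$,

$$
\dot W=-\mu\alpha\sinh\alpha-\beta\sinh\beta-2g\sqrt\mu\,b\sinh\alpha .
$$

Let $\chi(\alpha)=\alpha\sinh\alpha-2(\cosh\alpha-1)$. Its Taylor series gives $\chi(\alpha)\ge\alpha^4/12$. Using $-2g\sqrt\mu\,\lambda b\sinh\alpha\le g^2b^2+\mu\lambda^2\sinh^2\alpha$, we find

$$
\dot L\le g^2b^2-\left(2\lambda W-\mu\lambda^2\sinh^2\alpha\right)-\lambda\big(\mu\chi(\alpha)+\chi(\beta)\big).\tag{A3}
$$

We claim that the first parenthesis is at least $B^2$. Write $\bar\psi=\psi+2$. From $2\lambda W=\lambda^2W(W+2)$ and $\sinh^2\alpha=\phi(\phi+2)$ we get

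$$
2\lambda W-\mu\lambda^2\sinh^2\alpha=4\,\frac{\mu(\mu-1)\phi^2+2\mu\phi\psi+\psi\bar\psi}{(\bar\psi+\mu\phi)^2},\qquad B^2=\frac{4\psi\bar\psi}{(\bar\psi+\phi)^2}.
$$

Now add the three inequalities

$$
\begin{aligned}
\mu(\mu-1)\phi^2(\bar\psi+\phi)^2&\ge\psi\bar\psi\,\mu(\mu-1)\phi^2,\\
2\mu\phi\psi(\bar\psi+\phi)^2&\ge\psi\bar\psi\,(2\mu\phi\bar\psi+\mu\phi^2),\\
\psi\bar\psi(\bar\psi+\phi)^2&\ge\psi\bar\psi\,\bar\psi^2 .
\end{aligned}
$$

The right hand sides sum to $\psi\bar\psi(\bar\psi+\mu\phi)^2$, which proves the claim.

For the last term of (A3), let $\varrho=\max(|\alpha|,|\beta|)$. Then $\lambda\ge1/(\mu\cosh\varrho)$. The ratio $\chi(\varrho)/\cosh\varrho$ is positive for $\varrho>0$, behaves as $\varrho^4/12$ near zero, and diverges at infinity. It is therefore at least $c_0[\mathbf p]^4$. This proves (6). ∎

The calculation with $\theta=0$, hence with no input term, covers the first node. Since $\lambda\le2/(\cosh\alpha+\cosh\beta)$, we also have

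$$
|\nabla L|\le\mu|A|+|B|\le C[\mathbf p].\tag{A4}
$$

## Appendix B. Linear response and demographic noise.

### The exact stochastic equations.

Construct the process from independent Poisson clocks. Each population is dominated by an immigration and death process with birth rate $V$, whose stationary law is Poisson with mean $V$. Every finite chain is thus irreducible and positive recurrent, and each moment of $x_i,y_i$ is bounded uniformly in $i$ and $V\ge1$. We take the stationary process on $t\in\mathbb R$. Quantities with node index at most zero are set to zero.

By (A2),

$$
d\mathbf v_i=\big(\mathbf E_i\mathbf v_i+\mathbf S\mathbf v_{i-1}+\boldsymbol\delta(\mathbf p_i)\big)dt+d\mathbf M_i,\tag{B1}
$$

where

$$
\mathbf E_i=\begin{pmatrix}-1&-a\\a(1-\theta)&-1\end{pmatrix},\qquad \mathbf S=\begin{pmatrix}0&0\\a\theta&0\end{pmatrix},\qquad\boldsymbol\delta(\mathbf p)=a\begin{pmatrix}\beta-B\\A-\alpha\end{pmatrix},
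$$

with $\theta$ replaced by zero in $\mathbf E_1$. Here $\mathbf M_i=\frac r2(M_i^x-M_i^y,\,M_i^x+M_i^y)$, and $M_i^x,M_i^y$ are the compensated jump martingales of $x_i,y_i$. They have jumps $\pm1/V$, and no two jump together.

The predictable quadratic variation of $M_i^x$ grows at rate $(f(s_{x_i})+x_i)/V$. Stationarity gives $\langle x_i\rangle=\langle f(s_{x_i})\rangle$, so the mean rate is $2\langle x_i\rangle/V$. This is $\asymp1/V$, because $\frac12e^{-|s|}\le f(s)\le1$. The same holds for $y_i$.

The derivative of $s-\tanh s$ is $\tanh^2s$. Hence (A1) gives

$$
\boldsymbol\delta(0)=0,\qquad|\boldsymbol\delta(\mathbf p)-\boldsymbol\delta(\mathbf q)|\le C\big([\mathbf p]^2+[\mathbf q]^2\big)|\mathbf p-\mathbf q| .\tag{B2}
$$

### Estimating the response of the linear chain.

Let $\mathbf G_{nj}(t)$ be the linear response of node $n$ to an impulse on node $j\le n$, extended by zero to $t<0$. We use the Frobenius norm for matrices. Write $\nabla_TF(t)=F(t+T)-F(t)$ and $b_k=g^{2k}/\sqrt k$. The next estimates are of the kind classical for convolution powers [16].

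**Lemma 1.** *Let $\mathbf G=\mathbf G_{nj}$ and $k=n-j+1$.*

*(i) $\int|\mathbf G|^2\asymp b_k$, $\ \sup|\mathbf G|^2\le Cb_k$, and $\int|\mathbf G|\le Cg^k$.*

*(ii) $\int e^{2\nu|t-k|}|\mathbf G|^2\le Cb_k$ for $0\le\nu\le1/(2\sqrt k)$.*

*(iii) There is a constant $C_0$ such that $\int|\nabla_T\mathbf G|^2\ge cb_k$ for $T\ge C_0\sqrt k$.*

*(iv) If $T$ is a positive multiple of $2\pi/\omega_*$, then*

$$
\int|\nabla_T\mathbf G|^2\le Cb_k\min(1,T^2/k),\qquad\int|\nabla_T\mathbf G|\le Cg^k(T^2/k)^{1/4}.
$$

*Proof.* For $k=1$, (i) and (ii) follow from $|\mathbf G(t)|\asymp e^{-t}$, $t\geq 0$. For $k\ge2$ put $z=s+1$. The Laplace transform of $\mathbf G$ is

$$
\hat{\mathbf G}(s)=\big((s-\mathbf E_2)^{-1}\mathbf S\big)^{k-1}(s-\mathbf E_j)^{-1}=\frac{H(s)^{k-1}}{\det(s-\mathbf E_j)}\begin{pmatrix}1\\-z/a\end{pmatrix}\begin{pmatrix}z&-a\end{pmatrix}.
$$

Hence $|\hat{\mathbf G}|\asymp|H|^{k-1}$ in the strip $|\mathrm{Re}\,s|\le\frac12$. The function $\zeta(\omega)$ in (3) grows quadratically and has simple zeros at $\pm\omega_*$. Laplace's method gives

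$$
\int(1+\zeta^2)^{-p}d\omega\asymp p^{-1/2}\quad(p\ge\tfrac12),\qquad\int\zeta^2(1+\zeta^2)^{-p}d\omega\le Cp^{-3/2}\quad(p\ge2).\tag{B3}
$$

Plancherel's identity and Fourier inversion now yield the first two bounds of (i).

The logarithmic derivative of $e^sH(s)$ is $(s^2+\omega_*^2)/(z^2+\omega_1^2)$. Its modulus on the imaginary axis is $|\zeta|/\sqrt{1+\zeta^2}$, and its derivative is bounded in the strip. For $|\nu|\le\frac12$, Taylor's formula gives

$$
|e^\nu H(\nu+i\omega)|^2\le\frac{g^2}{1+\zeta^2}\exp\left(\frac{2|\nu\zeta|}{\sqrt{1+\zeta^2}}+C\nu^2\right)\le\frac{g^2e^{C\nu^2}}{\sqrt{1+\zeta^2}} .
$$

The last step uses $2|\nu|q\le2\nu^2+q^2/2$ and $\zeta^2/(1+\zeta^2)\le\ln(1+\zeta^2)$. Plancherel's identity on the lines $\mathrm{Re}\,s=\pm\nu$ proves (ii).

From now on let $k\ge1$ and $\nu=1/(2\sqrt k)$. Two applications of the Cauchy–Schwarz inequality give, for any $F$,

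$$
\left(\int|F|\right)^4\le Ck\int|F|^2\int e^{2\nu|t-k|}|F|^2 .\tag{B4}
$$

This completes (i). By (ii), $\int|\mathbf G(t+T)||\mathbf G(t)|\,dt\le Ce^{-\nu T}b_k$, which gives (iii).

In (iv) we may assume $T^2\le k$ and $k\ge3$, since otherwise (i) suffices. The first bound follows from $|e^{i\omega T}-1|\le CT|\zeta|$ and (B3). The second follows from the first, (ii) and (B4). ∎

The map from $(x_i-\frac12,y_i-\frac12)$ to $\mathbf v_i$ is $r/\sqrt2$ times an orthogonal map. The LNA drops $\boldsymbol\delta$ and sets the variance rates of $M_i^x,M_i^y$ to $1/V$. Therefore

$$
\ell_n=\frac1V\sum_{j\le n}\int|\mathbf G_{nj}|^2\asymp\tilde\ell_n:=\frac1V\sum_{k\le n}b_k .
$$

Estimating the sum separately for $n|\epsilon|\le1$ and $n|\epsilon|>1$ gives

$$
V\tilde\ell_n\asymp\min(n,|\epsilon|^{-1})^{1/2}\quad(\epsilon\le0),\qquad V\tilde\ell_n\asymp\frac{g^{2n}\sqrt n}{1+\epsilon n}\quad(\epsilon\ge0).\tag{B5}
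$$

### Moments of the filtered noise.

**Lemma 2.** *Let $\mathbf I=\sum_j\int\mathbf K_j\,d\mathbf M_j$ be a finite sum with deterministic kernels, and put $\mathcal K=\sum_j\int|\mathbf K_j|^2$. Then $\langle|\mathbf I|^2\rangle\asymp\mathcal K/V$. If $\sup_{j,t}|\mathbf K_j|^2\le C\mathcal K$, then also*

$$
\langle|\mathbf I|\rangle^2\asymp\langle|\mathbf I|^4\rangle^{1/2}\asymp\mathcal K/V .
$$

*Proof.* The first claim is Itô's isometry. By the Burkholder–Davis–Gundy inequality, $\langle|\mathbf I|^4\rangle$ is at most a constant times the second moment of the quadratic variation. The compensator of that variation has second moment at most $C\mathcal K^2/V^2$, by Minkowski's inequality. The compensated part has second moment

$$
\Big\langle\sum_{\rm jumps}|\Delta\mathbf I|^4\Big\rangle\le CV^{-3}\sum_j\int|\mathbf K_j|^4\le C\mathcal K^2/V^3 .
$$

Hölder's inequality $\langle|\mathbf I|^2\rangle^3\le\langle|\mathbf I|\rangle^2\langle|\mathbf I|^4\rangle$ concludes the proof. ∎

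### Cutting the chain.

For $0\le n_0<n$, variation of constants in (B1) gives

$$
\mathbf v_n=\mathbf y_n+\mathbf I_n+\mathbf J_n,\tag{B6}
$$

where, with $*$ denoting convolution in time,

$$
\mathbf y_n=\mathbf G_{n,n_0+1}*\mathbf S\mathbf v_{n_0},\qquad\mathbf I_n=\sum_{j=n_0+1}^n\mathbf G_{nj}*d\mathbf M_j,\qquad\mathbf J_n=\sum_{j=n_0+1}^n\mathbf G_{nj}*\boldsymbol\delta(\mathbf p_j).
$$

Let $\mathcal F$ be the $\sigma$-field generated by the entire trajectories of nodes $1,\dots,n_0$. Then $\mathbf y_n$ is $\mathcal F$-measurable. The future of these nodes depends only on their present state and on their own clocks. Hence the $\mathbf M_j$ with $j>n_0$ remain martingales when $\mathcal F$ is added to the filtration. In particular, $\mathbf I_n$ has zero mean given $\mathcal F$.

## Appendix C. Upper bounds along the whole chain.

### A recursion from node to node.

Applying Itô's formula directly to $L$ would count the noise at all frequencies, and would miss the critical exponent. We first subtract a linear process with adjustable damping, a standard device for stochastic partial differential equations [17].

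For $0<\rho\le1$, let $\boldsymbol\xi_i=\sum_{j\le i}\rho^{i-j}\mathbf G_{ij}*d\mathbf M_j$. This is the stationary solution of

$$
d\boldsymbol\xi_i=(\mathbf E_i\boldsymbol\xi_i+\rho\mathbf S\boldsymbol\xi_{i-1})dt+d\mathbf M_i .
$$

Put $\mathbf w_i=\mathbf v_i-\boldsymbol\xi_i$, and build $\mathbf q_i$ from $\mathbf w$ as $\mathbf p_i$ is built from $\mathbf v$. The process $\mathbf w$ is stationary and absolutely continuous. It solves (A2) with the additional force

$$
\mathbf e_i=\boldsymbol\delta(\mathbf p_i)-\boldsymbol\delta(\mathbf q_i)+(1-\rho)\mathbf S\boldsymbol\xi_{i-1}.
$$

Let $Z_i=|\boldsymbol\xi_i|+|\boldsymbol\xi_{i-1}|+|\boldsymbol\xi_{i-2}|$. By (B2),

$$
|\mathbf e_j|\le C\big([\mathbf q_j]^2+Z_i^2+1-\rho\big)Z_i,\qquad j=i-1,\,i.\tag{C1}
$$

Fix $c_1>0$ with $3c_1\le c_0(1-\theta)$ on the parameter set, and define

$$
Q_i=\langle[\mathbf q_i]^4\rangle,\qquad\Gamma_i=\langle B(\mathbf q_i)^2\rangle+c_1Q_i,\qquad h_i=\big\langle Z_i^4+((1-\rho)Z_i)^{4/3}\big\rangle .
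$$

By (A4), inequality (6) holds for $\mathbf q_i$ with the additional term $C[\mathbf q_i](|\mathbf e_i|+|\mathbf e_{i-1}|)$. On the first node we use $L$ with $\theta=0$. By (C1) and Young's inequality, the mean of the additional term is at most $c_1Q_i+c_1g^2Q_{i-1}+Ch_i$. The mean of $dL(\mathbf q_i)/dt$ vanishes by stationarity. We obtain

$$
\Gamma_i+c_1Q_i\le g^2\Gamma_{i-1}+Ch_i,\qquad\Gamma_0=0 .\tag{C2}
$$

Moreover, $|B(\mathbf q)|\le2[\mathbf q]$ gives

$$
\Gamma_i\le C\langle[\mathbf q_i]^2\rangle\le CQ_i^{1/2}.\tag{C3}
$$

These quantities control $\mathbf w_i=(w_i^u,w_i^\beta)$. Indeed, (C1) gives $\langle|\mathbf e_i|^2\rangle\le C(Q_i+h_i)$. Integrating the forced equations (A2) against $e^{-t}$, and using $|A|\le|\alpha|$, gives

$$
\langle|w_i^u|^2\rangle\le C\langle B(\mathbf q_i)^2+|\mathbf e_i|^2\rangle,\qquad\langle|w_i^\beta|^2\rangle\le C\langle|w_i^u|^2+|w_{i-1}^u|^2+|\mathbf e_i|^2\rangle .
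$$

Hence

$$
\langle|\mathbf w_i|^2\rangle\le C(\Gamma_i+\Gamma_{i-1}+h_i+h_{i-1}).\tag{C4}
$$

### The saturation level.

Choose $\rho^2=1/(1+2\eta)$. Then $1-\rho\le\eta$ and $\rho^2g^2\le e^{-c\eta}$. Lemmas 1 and 2 give

$$
\langle Z_i^4\rangle^{1/2}\le\frac C{V\sqrt\eta}=\frac{C\eta}N,\qquad h_i\le C\eta^2N^{-2/3}.
$$

By (C2) and (C3),

$$
\Gamma_i+c\Gamma_i^2\le(1+\eta)\Gamma_{i-1}+C\eta^2 .
$$

Take $C_1$ with $cC_1^2\ge C_1+C$. Induction gives $\Gamma_i\le C_1\eta$ for all $i$. Then (C4) yields

$$
\sigma_i^2\le C\eta\quad\text{for every }i.\tag{C5}
$$

We record two further consequences. Put $\mathcal Q_i=\langle[\mathbf p_i]^4\rangle\le C(Q_i+h_i)$. By (C2), $c_1Q_i\le\Gamma_{i-1}-\Gamma_i+\eta\Gamma_{i-1}+Ch_i$. Summing over any $m$ consecutive nodes gives

$$
\sum_{i=n_0+1}^{n_0+m}\mathcal Q_i\le C\eta(1+m\eta).\tag{C6}
$$

Also, (C3) implies $\Gamma_i\le C(\sigma_i^2+\sigma_{i-1}^2+\eta/N)$. Summing from the first node therefore gives

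$$
\frac1\Omega\sum_{i\le\Omega}\mathcal Q_i\le C\eta\left(\bar\sigma_\Omega^2+\eta N^{-2/3}\right).\tag{C7}
$$

### The range of the linear noise approximation.

Suppose $\ell_n\le\eta$, and now choose $\rho=1$. Then $h_j\le C\tilde\ell_j^2$, and (C2) gives

$$
\Gamma_i\le C\Sigma_i,\qquad\Sigma_i=\sum_{j\le i}g^{2(i-j)}\tilde\ell_j^2 .
$$

We show that $\Sigma_i\le C\tilde\ell_i^2/\eta$ for $i\le n$. Note that $\tilde\ell_i$ increases with $i$, so $\tilde\ell_i\le C\eta$.

First let $\epsilon\le V^{-2/3}$, so that $V^2\eta^3\le8$. Since $\sum_{k+k'=l}(kk')^{-1/2}\ge1$ for $l\ge2$, we have $(V\tilde\ell_i)^2\ge\sum_{l=2}^{i+1}g^{2l}$. Therefore $\Sigma_i\le CV^2\tilde\ell_i^4\le C\tilde\ell_i^2/\eta$.

Next let $\epsilon>V^{-2/3}$, so that $\eta\le2\epsilon$. By (B5), $\tilde\ell_{i-l}\le Cg^{-2l}(1+\epsilon l)\tilde\ell_i$. Therefore

$$
\Sigma_i\le C\tilde\ell_i^2\sum_{l\ge0}g^{-2l}(1+\epsilon l)^2\le C\tilde\ell_i^2/\eta .
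$$

In both cases, (C4) gives $\langle|\mathbf w_i|^2\rangle\le C\ell_n^2/\eta$ for all $i\le n$, and hence $\sigma_i^2\le C\ell_n$. The mean variance rates $2\langle x_i\rangle/V$ and $2\langle y_i\rangle/V$ are then $(1+O(\sqrt{\ell_n}))/V$. Itô's isometry gives

$$
\frac2{r^2}\langle|\boldsymbol\xi_n|^2\rangle=\ell_n\big(1+O(\sqrt{\ell_n})\big).
$$

Since $\eta\le C$, the triangle inequality yields $\sigma_n=\sqrt{\ell_n}\,\big(1+O(\sqrt{\ell_n/\eta})\big)$. Together with (C5), this proves Theorem 2(a). ∎

## Appendix D. On the critical window.

Suppose first that $\epsilon\le-K_0V^{-2/3}$. By (B5), $\ell_n/\eta\le CK_0^{-1/2}$. For a large constant $K_0$, Theorem 2(b) then follows from part (a) and (B5).

It remains to treat $|\epsilon|\le\max(K,K_0)V^{-2/3}$. Here $\eta\asymp V^{-2/3}$, and $g^k\asymp1$ for $k\le V^{2/3}$. The minimum in (b) is comparable to $\min(n,V^{2/3})$, so the upper bound follows from (a).

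Use (B6) with $n_0=n-m$ and $1\le m\le\min(n,V^{2/3})$. By (B2), the Cauchy–Schwarz inequality, (C5) and (C6),

$$
\sum_{j=n_0+1}^n\langle|\boldsymbol\delta(\mathbf p_j)|\rangle^2\le C\eta\sum_{j=n_0+1}^n\mathcal Q_j\le CV^{-4/3}.\tag{D1}
$$

Lemma 1(i) then gives $\langle|\mathbf J_n|\rangle\le C\sqrt m\,V^{-2/3}$.

Let $T\ge C_0\sqrt m$. Lemma 1(i), (iii) and Lemma 2 give $\langle|\nabla_T\mathbf I_n|\rangle\ge cm^{1/4}V^{-1/2}$. The upstream signal cannot cancel this term. Indeed, Jensen's inequality conditional on $\mathcal F$ gives $\langle|\nabla_T\mathbf y_n|\rangle\le\langle|\nabla_T(\mathbf y_n+\mathbf I_n)|\rangle$, and so

$$
\langle|\nabla_T\mathbf I_n|\rangle\le2\langle|\nabla_T(\mathbf y_n+\mathbf I_n)|\rangle .
$$

Consequently

$$
\langle|\nabla_T\mathbf v_n|\rangle\ge cm^{1/4}V^{-1/2}-C\sqrt m\,V^{-2/3}\ge\tfrac c2m^{1/4}V^{-1/2},\tag{D2}
$$

provided $m\le c_2V^{2/3}$ for a small constant $c_2\le1$. The left side is at most $C\sigma_n$. Choosing $m=\lfloor\min(n,c_2V^{2/3})\rfloor$ completes the proof of Theorem 2(b). ∎

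For the lower bound in Theorem 3, take $m=\lfloor\min(T^2/C_0^2,\,c_2V^{2/3})\rfloor$ in (D2).

For the upper bound, take $m=\lfloor V^{2/3}\rfloor$. Lemma 1(iv), Lemma 2, (C5) and (D1) give

$$
\begin{aligned}
\langle|\nabla_T\mathbf y_n|\rangle^2&\le C\,\frac T{\sqrt m}\,V^{-2/3},\\
\langle|\nabla_T\mathbf I_n|\rangle^2&\le\frac CV\sum_{k\ge1}k^{-1/2}\min(1,T^2/k),\\
\langle|\nabla_T\mathbf J_n|\rangle^2&\le CV^{-4/3}\sum_{k\le m}\frac T{\sqrt k}.
\end{aligned}
$$

Each right hand side is at most $CT/V$. Also, $\langle|\nabla_T\mathbf v_n|\rangle\le CV^{-1/3}$ by (C5). This proves Theorem 3. ∎

## Appendix E. Persistence of the oscillations above threshold.

The upper bound in Theorem 2(c) is (C5). If $N$ is bounded by a constant $N_0$, the lower bound follows from part (b). We may thus assume that $N$ is large, so that $\eta\asymp\epsilon$. Put

$$
\Lambda=\ln N,\qquad m=2\lceil\Lambda/\ln g\rceil\asymp\Lambda/\epsilon ,
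$$

so that $g^{-m}\le N^{-2}$. We shall prove that, for a small constant $0<\kappa\le\frac12$ and every $n_0\ge0$,

$$
\mathcal Q:=\sum_{j=1}^m\mathcal Q_{n_0+j}\ge\frac{\kappa^4}{m\Lambda}.\tag{E1}
$$

This suffices. For $\Omega\ge m$, sum (E1) over $\lfloor\Omega/m\rfloor$ disjoint blocks. The left side of (C7) is then at least $c\eta^2/\Lambda^3$. Hence $\bar\sigma_\Omega^2\ge c\eta/\Lambda^3-\eta N^{-2/3}$, which is the required bound for large $N$.

The idea behind (E1) is to compare two copies of a block that receive the same input. If the nonlinearity were negligible, their difference would grow until it violated (C5).

### Two copies with a common input.

Take a second, primed copy of the chain that shares nodes $1,\dots,n_0$ with the first and is conditionally independent of it given $\mathcal F$. For $1\le j\le m$ define

$$
\mathbf R_j(t)=g^{-j}(\mathbf v-\mathbf v')_{n_0+j}(t+j),\qquad\mathbf R_j^0(t)=g^{-j}(\mathbf I-\mathbf I')_{n_0+j}(t+j),
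$$

and set $\mathbf R_0=0$. With $\nu=1/(2\sqrt m)$, let

$$
\|\mathbf R\|^2=\sum_{j=1}^m\int e^{-2\nu|t|}|\mathbf R_j(t)|^2dt .
$$

Write $\|\cdot\|_+$ for the same expression restricted to $j>m/2$. These quantities are almost surely finite.

Given $\mathcal F$, the variables $\mathbf I$ and $\mathbf I'$ are independent and centred. Hence $\langle|\mathbf I-\mathbf I'|\rangle\ge\langle|\mathbf I|\rangle$. Lemmas 1 and 2 and (B5) give

$$
\langle|\mathbf R_j^0(t)|\rangle^2\asymp\langle|\mathbf R_j^0(t)|^2\rangle\asymp\frac{\sqrt j}{V(1+\epsilon j)} .
$$

Set $\varsigma^2=m/(V\epsilon)$, and note that $\varsigma^2\ge c\sqrt m/N$. Summing over $j$, and using Jensen's inequality for the norm in the second estimate, we get

$$
\langle\|\mathbf R^0\|^2\rangle\le C\varsigma^2,\qquad\langle\|\mathbf R^0\|_+\rangle\ge\big\|\langle|\mathbf R^0|\rangle\big\|_+\ge c\varsigma .\tag{E2}
$$

On the other hand, (C5) gives

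$$
\langle\|\mathbf R\|_+^2\rangle\le C\sqrt m\sum_{j>m/2}g^{-2j}\eta\le C\sqrt m\,N^{-2}\le C\varsigma^2/N .\tag{E3}
$$

### The nonlinear correction.

Put

$$
U_l(t)=\big([\mathbf p_{n_0+l}]^2+[\mathbf p'_{n_0+l}]^2\big)(t+l),\qquad\tilde R_l(t)=|\mathbf R_l(t)|+|\mathbf R_{l-1}(t+1)| .
$$

Then $\langle U_l^2\rangle\le4\mathcal Q_{n_0+l}$ and $\|\tilde R\|\le C\|\mathbf R\|$. By (B2), the nonlinear forces of the two copies, on node $n_0+l$ at time $t+l$, differ by at most $Cg^lU_l(t)\tilde R_l(t)$.

Subtract the two versions of (B6). The upstream terms cancel. In the rescaled variables, a unit impulse at $(l,t')$ produces the response

$$
g^{l-j}\,\mathbf G_{n_0+j,\,n_0+l}(t-t'+j-l),\qquad j\ge l .
$$

By Lemma 1(ii), its squared norm is at most $Ce^{-2\nu|t'|}\sum_{k\le m}k^{-1/2}$. Minkowski's inequality therefore gives

$$
\|\mathbf R-\mathbf R^0\|\le Cm^{1/4}\sum_l\int e^{-\nu|t|}U_l\tilde R_l\,dt\le\Theta\|\mathbf R\|+Y .\tag{E4}
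$$

Here $Y$ is the contribution of $|t|>\Lambda/\nu$. On the remaining interval we used the Cauchy–Schwarz inequality, with

$$
\Theta^2=C\sqrt m\sum_l\int_{|t|\le\Lambda/\nu}U_l^2\,dt .
$$

Suppose that (E1) fails. Then $\langle\Theta^2\rangle\le Cm\Lambda\mathcal Q\le C\kappa^4$, so the event $\Theta>\kappa$ has probability at most $C\kappa^2$. Moreover, (C5) gives $\sum_l\langle\tilde R_l(t)^2\rangle\le C\eta\sum_lg^{-2l}\le C$. Hence

$$
\langle Y\rangle\le Cm^{1/4}\,\nu^{-1}e^{-\Lambda}\,\mathcal Q^{1/2}\le Cm^{1/4}/N\le C\varsigma/\sqrt N .
$$

On the event $\Theta\le\kappa$, inequality (E4) implies $\|\mathbf R-\mathbf R^0\|\le2\kappa\|\mathbf R^0\|+2Y$, and so

$$
\|\mathbf R^0\|_+\le\|\mathbf R\|_++2\kappa\|\mathbf R^0\|+2Y .
$$

The complementary event contributes at most $C\kappa\varsigma$ to $\langle\|\mathbf R^0\|_+\rangle$, by (E2) and the Cauchy–Schwarz inequality. Averaging, and using (E2) and (E3), we find

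$$
c\varsigma\le C\big(\kappa+N^{-1/2}\big)\varsigma ,
$$

with constants independent of $\kappa$. This is impossible for small $\kappa$ and large $N$. Thus (E1) holds, and Theorem 2(c) follows. ∎

## Appendix F. Entropy production of the master equation.

Consider one population on node $i$, with concentration $x$ and birth rate $Vf$, where $f=f(s)$. One of its jumps changes $s$ by at most $D/V$, and $\ln f$ is 1-Lipschitz. Its contribution to $\Pi_\Omega$ is therefore

$$
\Phi=V\left\langle f\ln\frac f{x+1/V}+x\ln\frac xf\right\rangle+O(1).\tag{F1}
$$

In the stationary state, the probability flux from $k$ to $k+1$ units equals the reverse flux. Multiplying by $\ln(2(k+1)/V)$ and summing over $k$ gives $\langle f\ln(2x+2/V)\rangle=\langle x\ln2x\rangle$. Hence

$$
\Phi=V\langle(f-x)\ln2f\rangle+O(1).
$$

Since $|\ln2f|\le|s|$ and $|f-x|\le|s|/4+|x-\frac12|$, we obtain $\Phi\le CV(\sigma_i^2+\sigma_{i-1}^2)+C$. Summing over populations proves the upper bound of Theorem 4.

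For the lower bound, put $\hat x=x+1/(2V)$. In (F1) use $\ln w\ge2(1-w^{-1/2})$ and $\sqrt x+\sqrt{x+1/V}\le2\sqrt{\hat x}$. This gives

$$
\Phi\ge2V\big\langle(\sqrt f-\sqrt{\hat x})^2\big\rangle-C\ge cV\langle(f-x)^2\rangle-C .
$$

In the last step, the two squares are comparable up to $O(V^{-2})$ when $x\le2$, and Poisson domination gives $\langle x^2\mathbf 1_{x>2}\rangle\le C/V$.

Let $\mathbf d_i=(-u_i-aB_i,\,-\beta_i+aA_i)$ be the drift of $\mathbf v_i$. We have shown that

$$
\Pi_\Omega\ge cV\sum_{i\le\Omega}\langle|\mathbf d_i|^2\rangle-C\Omega .\tag{F2}
$$

It remains to see that the drift controls the amplitude. Write $A_i=k_1\alpha_i$ and $B_i=k_2\beta_i$ with $k_1,k_2\in[0,1]$, and put $k=k_1k_2$. Then

$$
\beta_i=ak_1\alpha_i+O(|\mathbf d_i|),\qquad u_i=-a^2k\alpha_i+O(|\mathbf d_i|).
$$

Thus $|u_1|\le C|\mathbf d_1|$, and for $i\ge2$

$$
|u_i|\le\frac{ka^2\theta}{1+k\omega_1^2}|u_{i-1}|+C|\mathbf d_i|\le|H(0)|\,|u_{i-1}|+C|\mathbf d_i| .
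$$

The hypothesis $D<r/4+4/r$ is equivalent to $|H(0)|<1$. Taking $\ell^2$ norms in $i$ gives $\sum_i|\mathbf v_i|^2\le C\sum_i|\mathbf d_i|^2$ in every configuration. Together with (F2), this proves Theorem 4. ∎
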